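\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Hs}{\mathscr H}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Dat}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[One mask and the optimal H\"older exponent]{One on--off mask attains the optimal H\"older exponent in an inverse source problem for the stochastic multi-term time-fractional diffusion-wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

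\begin{abstract}
This paper concerns the recovery of a real function $f$, supported in a known bounded interval, in the random source $f(t)\dot B^H(x)$ of the one-dimensional multi-term time-fractional diffusion-wave equation. The orders and the Hurst index $H$ are known, and the source may be multiplied by masks. The data are the standard deviations of the Fourier modes of the boundary trace, with an error $\epsilon$ in $L^2$. On the unit ball of the Sobolev space of order $s>0$, we prove that no finite family of bounded masks gives the accuracy $O(\epsilon^\theta)$, or even $O(\epsilon^\theta|\log\epsilon|^{\theta/2})$. Here $\theta=2s/(2s+\alpha_{\max}+H\alpha_n)$, where $\alpha_n\le2$ is the largest order and $\alpha_{\max}$ is the largest order below $2$. Conversely, we construct one measurable mask with values in $\{0,1\}$, independent of $s$, $H$, and the orders, that determines $f$ up to sign with accuracy $O(\epsilon^\theta|\log\epsilon|^{29})$. The PhaseLift method on a finite, randomly shifted frequency grid reaches this accuracy with any prescribed probability less than one.
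\end{abstract}

\maketitle

\section{Introduction}

Equations with several fractional time derivatives describe media that relax on more than one time scale. If the source in such a medium is random in space, the variance of the measured field at a given frequency carries no phase information. A common remedy is to repeat the experiment while switching the source on and off according to prescribed patterns, called masks. Each mask requires its own ensemble of measurements. It is therefore natural to ask how many masks are needed and how much accuracy they can provide.

We study these questions for the model of Feng, Yao, Li, and Wang \cite{FYLW}:
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\sum_{k=1}^n\partial_t^{\alpha_k}u-\partial_{xx}u=m(t)f(t)\dot B^H(x),&& x\in(0,1),\ t>0,\\
&\partial_xu(0,t)=0,\quad u(1,t)=0,&& t>0,
\end{aligned}
\right.
\end{equation}
with zero initial conditions. The time derivatives are of Caputo type, with $0<\alpha_1<\dots<\alpha_n\le2$ and $\alpha_1<2$, and $B^H$ is a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$. These parameters and the bounded mask $m$ are known. The unknown $f$ is real and supported in a given interval $[0,T]$. The trace $u(0,t)$ is observed for all $t>0$, and the data are the standard deviations
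\begin{equation}\label{data}
\Dat_mf(\omega):=\mathbb V[\hat u(0,\omega)]^{1/2}=R(\omega)^{1/2}\,|\widehat{mf}(\omega)|,\qquad\omega\in\R,
\end{equation}
where $R$ is a known positive function.

For noise that depends on time, inverse random source problems for fractional equations were studied in \cite{NHZ,FLW,LLZ}. Gong et al.\ \cite{GLWX} treated spatial white noise and a single order in $(0,1)$, and proposed recovering $f$ by the PhaseLift method with masks. The extension to \eqref{model} is due to \cite{FYLW}, where the variance is shown to determine $|\hat f|$. That paper proves $R(\omega)\le C|\omega|^{-\alpha_{\max}}$ for $H\ge\frac12$, where $\alpha_{\max}$ is the largest order below $2$. It also proves $R(\omega)\to0$ for $H<\frac12$ and $\alpha_n<2$, and leaves the case $H<\frac12$, $\alpha_n=2$ undecided. The step from $|\hat f|$ to the time domain is numerical and uses sixty on--off masks on a fixed time grid. No uniqueness theorem or error bound for $f$ itself is given.

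Phase retrieval with masks is best understood in finite dimensions. PhaseLift \cite{CESV,CL} recovers a fixed vector in $\mathbb C^N$ from polylogarithmically many random masks \cite{CLS,GKK}. Recent work reduces their number to $O(\log N)$ and includes stability \cite{HL,CJWX}. Bandeira, Chen, and Mixon \cite{BCM} designed $O(\log N)$ masks that determine all vectors. Fannjiang \cite{Fa} obtained uniqueness from one random illumination for discrete multidimensional objects under a priori constraints. On the line, Jaming and Rathmair \cite{JR} found three real masks that determine every function in $L^2(\R)$ up to a constant phase. Uniform Lipschitz stability fails for all frames in infinite dimensions \cite{CCD}. To our knowledge, the best conditional stability that a fixed finite family of masks can give on a Sobolev ball has not been determined.

We determine it for \eqref{model}, up to the power of a logarithm. For $s>0$, let $\mathcal A_s$ be the set of real functions in the unit ball of the Sobolev space $\Hs^s(\R)$ that are supported in $[0,T]$. Put
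\begin{equation}\label{exponents}
\mu:=\frac{\alpha_{\max}+H\alpha_n}{2}\in(0,2),\qquad \theta:=\frac{s}{s+\mu}.
\end{equation}
The ambiguity left by masks $m_1,\dots,m_M$ at the noise level $\epsilon$ is
\begin{equation}\label{modulus}
\mathcal E(\epsilon):=\sup\Big\{\min_\pm\|f\pm g\|_{L^2}:\ f,g\in\mathcal A_s,\ \sum_{\ell=1}^M\|\Dat_{m_\ell}f-\Dat_{m_\ell}g\|_{L^2(\R)}^2\le\epsilon^2\Big\}.
\end{equation}
Theorem \ref{lower} shows that every finite family of bounded masks, real or complex, satisfies
\[
\lim_{\epsilon\to0}\frac{\mathcal E(\epsilon)}{\epsilon^\theta}=\infty,\qquad
\limsup_{\epsilon\to0}\frac{\mathcal E(\epsilon)}{\epsilon^\theta|\log\epsilon|^{\theta/2}}=\infty.
\]
Theorem \ref{upper} provides a single mask with values in $\{0,1\}$, depending only on $T$, for which
\[
\mathcal E(\epsilon)\le C\epsilon^\theta|\log\epsilon|^{29},\qquad 0<\epsilon\le\tfrac12 .
\]
Thus additional masks cannot improve the exponent. Both theorems hold for all the orders and Hurst indices allowed in \eqref{model}. They cover sources with jumps, since $s$ may be smaller than $\frac12$. The mask is not piecewise constant, and this is unavoidable. For a given $\epsilon$, however, it can be replaced by one on--off mask on a uniform grid of nearly minimal size.

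The lower bound rests on a square function estimate: a bounded mask cannot oscillate strongly at every scale, so at some scales it barely distinguishes a bump from its translate. For the upper bound, we store infinitely many complex masks in disjoint frequency bands of one indicator function. This construction borrows several ideas. Encoding a complex filter in a binary one goes back to holography \cite{BL}. We carry it out exactly, at all scales at once, by adapting the iteration of Nazarov and Olevskii \cite{NO}; see also \cite{KP}. The stored masks use polarization along random shifts, as in \cite{BCM}. To make them stable for all signals, we combine a truncation argument with a theorem of Rudelson and Vershynin \cite{RV}.

Section \ref{sec:pre} collects the tools. Section \ref{sec:direct} estimates the function $R$, and Section \ref{sec:mask} constructs the mask. The upper and lower bounds are proved in Section \ref{sec:inverse}. Section \ref{sec:discrete} treats finitely many sample paths and masks on a grid, and Section \ref{sec:conclusion} lists what remains open.

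\section{Preliminaries}\label{sec:pre}

We write $\hat h(\omega)=\int h(t)\ee^{-\ii\omega t}\dd t$, $\langle\omega\rangle=(1+\omega^2)^{1/2}$, and $\|h\|_{\Hs^\tau}^2=\int\langle\omega\rangle^{2\tau}|\hat h|^2\dd\omega$. Positive constants $c,C$ may depend on $T$, $s$, $H$, and the orders. The notation $a\asymp b$ means $cb\le a\le Cb$. In a Hilbert space, $\dist(v,w):=\min_{|z|=1}\|v-zw\|$, which equals $\min_\pm\|v\pm w\|$ for real functions. For an operator, $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ denote the operator, trace, and Hilbert--Schmidt norms.

\subsection{Fractional Brownian motion}

Apart from the fact that it is centered and Gaussian, we use the fBm only through its spectral isometry.

\begin{lemma}[{cf.\ \cite{PT} and \cite[Lemma 3.4]{FYLW}}]\label{iso}
There is $C_H>0$ such that every $\phi\in C^1[0,1]$, extended by zero, satisfies
\[
\mathbb E\Big|\int_0^1\phi\dd B^H\Big|^2=C_H^2\int_\R|\hat\phi(\zeta)|^2|\zeta|^{1-2H}\dd\zeta .
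\]
\end{lemma}

Since $|\hat\phi(\zeta)|\le C\|\phi\|_{C^1}\langle\zeta\rangle^{-1}$, the right-hand side is at most $C\|\phi\|_{C^1}^2$.

\subsection{Two sampling inequalities}

The first is a weighted form of the Plancherel--P\'olya inequality.

\begin{lemma}\label{PP}
Let $\tau\in\R$, and let $h\in L^2(\R)$ be supported in $[0,T]$. Then
\[
\sum_{j\in\Z}\langle j\rangle^{2\tau}\sup_{\omega\in[j,j+1]}|\hat h(\omega)|^2\le C_{\tau,T}\|h\|_{\Hs^\tau}^2 .
\]
\end{lemma}

\begin{proof}
Take $\chi\in C_0^\infty(\R)$ equal to $1$ on $[0,T]$. Then $2\pi\hat h=\hat h*\hat\chi$. By the Cauchy--Schwarz inequality, the supremum is at most $C\int|\hat h(\xi)|^2\langle j-\xi\rangle^{-2|\tau|-2}\dd\xi$. Multiply by $\langle j\rangle^{2\tau}\le C\langle\xi\rangle^{2\tau}\langle j-\xi\rangle^{2|\tau|}$ and sum over $j$.
\end{proof}

The second is the restricted isometry property of the discrete Fourier transform. It follows from \cite[Theorem 3.4]{RV}, applied with $N$ of the $2N+1$ rows and tolerance $\frac14$.

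\begin{lemma}[cf.\ \cite{RV}]\label{RIP}
There is an absolute constant $c_*>0$ such that, for all large $N$, some set $\Sigma\subset\Z_{2N+1}$ satisfies
\[
\frac14\sum_j|h(j)|^2\le\sum_{j\in\Sigma}|h(j)|^2\le\frac34\sum_j|h(j)|^2
\]
for every $h:\Z_{2N+1}\to\mathbb C$ with at most $r:=\lfloor c_*N/\log^4N\rfloor$ nonzero discrete Fourier coefficients.
\end{lemma}

\section{The direct problem}\label{sec:direct}

This section provides the auxiliary estimates on $R$ from which the number $\mu$ arises.

\subsection{The problem in the frequency domain}

Let $\kappa=a+\ii b$ be the principal square root of $\sum_k(\ii\omega)^{\alpha_k}$. For $\omega>0$ we have $\Im\kappa^2>0$, so $a,b>0$. As in \cite[Sections 3 and 4]{FYLW}, we work with the mild solution of \eqref{model} in the frequency domain. Its trace is
\begin{equation}\label{mild}
\hat u(0,\omega)=-\widehat{mf}(\omega)\int_0^1G_\omega(y)\dd B^H(y),\qquad
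G_\omega(y)=-\frac{\sinh(\kappa(1-y))}{\kappa\cosh\kappa},
\end{equation}
with $G_0(y)=y-1$. This gives \eqref{data} with $R(\omega)=\mathbb E|\int_0^1G_\omega\dd B^H|^2$. The map $\omega\mapsto G_\omega\in C^1[0,1]$ is continuous, $G_\omega\not\equiv0$, and $G_{-\omega}=\overline{G_\omega}$. By Lemma \ref{iso}, $R$ is continuous, positive, and even.

\subsection{High-frequency estimates}

For $\omega\ge1$ put
\[
\varrho(\omega):=\min\{1,\omega^{\alpha_{\max}-\alpha_n/2}\}.
\]
Thus $\varrho\equiv1$ unless $\alpha_n=2$ and $\alpha_{n-1}<1$. We call the latter the resonant case.

\begin{lemma}\label{Rlemma}
For all sufficiently large $\omega$,
\[
R(\omega)\asymp\omega^{-2\mu}\,\frac{\varrho(\omega)}{\varrho(\omega)^2+\cos^2\omega}.
\]
\end{lemma}

\begin{proof}
Write $G_\omega=-\phi/(\kappa(1+\ee^{-2\kappa}))$ with $\phi(y)=\ee^{-\kappa y}-\ee^{-\kappa(2-y)}$ on $[0,1]$. We may assume $|\kappa|\ge2$, so that $a\ge1$ or $b\ge1$. Then
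\[
\|\phi\|_{L^2}^2=2\ee^{-2a}\Big(\frac{\sinh2a}{2a}-\frac{\sin2b}{2b}\Big)\asymp\frac1{1+a},
\]
because the second quotient is at most $\frac23$ of the first in absolute value. Direct integration gives $|\hat\phi(\zeta)|\le2|\kappa+\ii\zeta|^{-1}+2|\kappa-\ii\zeta|^{-1}$.

For $0<\eta\le\frac12$, let $Z_\eta=\{\zeta:\eta|\kappa|\le|\zeta|\le|\kappa|/\eta\}$. Outside $Z_{1/2}$ we have $|\hat\phi|^2\le C(|\kappa|^2+\zeta^2)^{-1}$, and hence
\[
\int_{\R\setminus Z_{1/2}}|\hat\phi|^2|\zeta|^{1-2H}\dd\zeta\le C|\kappa|^{-2H},\qquad
\int_{\R\setminus Z_\eta}|\hat\phi|^2\dd\zeta\le\frac{C\eta}{|\kappa|}.
\]
Since $|\kappa|^{-1}\le2(1+a)^{-1}$, the set $Z_\eta$ carries at least half of $\int|\hat\phi|^2$ for a small fixed $\eta$. On this set $|\zeta|\asymp|\kappa|$. Consequently $\int|\hat\phi|^2|\zeta|^{1-2H}\dd\zeta\asymp|\kappa|^{1-2H}/(1+a)$, and
\[
R(\omega)\asymp\frac{|\kappa|^{-1-2H}}{(1+a)|1+\ee^{-2\kappa}|^2}.
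\]

As $\omega\to\infty$, we have $\arg\kappa\to\pi\alpha_n/4$, so $b\asymp|\kappa|\asymp\omega^{\alpha_n/2}$. Moreover $2ab=\Im\kappa^2\asymp\omega^{\alpha_{\max}}$. Therefore $a\asymp\omega^{\alpha_{\max}-\alpha_n/2}$ and $(1+a)^{-1}\asymp\varrho/a$, which yields
\[
R\asymp\omega^{-2\mu}\varrho\,|1+\ee^{-2\kappa}|^{-2}.
\]
Outside the resonant case, $a\ge c$ and $|1+\ee^{-2\kappa}|\asymp1$. In the resonant case, $a\asymp\varrho$ and
\[
|b-\omega|\le|\kappa-\ii\omega|=\frac{|\kappa^2+\omega^2|}{|\kappa+\ii\omega|}\le C\varrho .
\]
Thus $|1+\ee^{-2\kappa}|^2=4\ee^{-2a}(\sinh^2a+\cos^2b)\asymp\varrho^2+\cos^2\omega$.
\end{proof}

\begin{corollary}\label{Rcor}
Every $h\in L^2(\R)$ supported in $[0,T]$ satisfies
\begin{equation}\label{Rup}
\int_\R R|\hat h|^2\dd\omega\le C\|h\|_{\Hs^{-\mu}}^2 .
\end{equation}
For large $W$, the interval $I_W:=[\frac\pi2-\varrho(W),\frac\pi2+\varrho(W)]\subset(0,\pi)$ satisfies
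\begin{equation}\label{Rlow}
R(\omega)\ge c\,W^{-2\mu}|I_W|^{-1},\qquad\omega\in[W,2W]\cap(I_W+\pi\Z).
\end{equation}
\end{corollary}

\begin{proof}
The function $\varrho$ changes by a bounded factor on $[W,2W]$, so Lemma \ref{Rlemma} gives \eqref{Rlow}. The integrals $\int_0^\pi\rho(\rho^2+\cos^2\omega)^{-1}\dd\omega$ are bounded for $0<\rho\le1$. Hence $\int_j^{j+1}R\dd\omega\le C\langle j\rangle^{-2\mu}$, and \eqref{Rup} follows from Lemma \ref{PP}.
\end{proof}

By \eqref{Rup}, the trace \eqref{mild} is square integrable in mean and depends continuously on $mf\in L^2(0,T)$. Measurable masks are therefore admissible.

\section{The mask}\label{sec:mask}

Let $J=\lceil T/2\rceil$ and $\T=\R/2J\Z$, which we identify with $[0,2J)$. Put
\[
e_k(t)=\ee^{\ii\pi kt/J},\qquad c_k(v)=\frac1{2J}\int_0^{2J}v\,\overline{e_k}\dd t,\qquad\|v\|^2=\sum_k|c_k(v)|^2 .
\]
Let $\Pol_N$ be the complex span of $\{e_k:|k|\le N\}$, and let $\Pi_N$ be the orthogonal projection onto it. Denote by $\mathcal K_N$ the set of Hermitian operators on $\Pol_N$ with at most one negative eigenvalue, counted with multiplicity. In this section, constants depend at most on $T$.

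\subsection{Complex masks at one scale}

We first find a multiplier that spreads the spectrum of every polynomial. The integer $r$ is that of Lemma \ref{RIP}.

\begin{lemma}\label{spread}
For large $N$ there is $q\in\Pol_{6N}$ with $|q|\le1$ such that
\[
\sum_{k\notin E}|c_k(qv)|^2\ge\frac1{27}\|v\|^2
\]
for all $v\in\Pol_N$ and all $E\subset\Z$ with $|E|\le r$.
\end{lemma}

\begin{proof}
Let $t_j=2Jj/(2N+1)$ for $j\in\Z_{2N+1}$, and let $|h|_*$ be the root mean square of $h$ over these points. Then $|v|_*=\|v\|$ on $\Pol_N$. Also $|h|_*\le\sqrt3\|h\|$ on $\Pol_{3N}$, since each residue class modulo $2N+1$ meets $[-3N,3N]$ at most three times.

The Fej\'er kernel $F=|(2N+1)^{-1}\sum_{|k|\le N}e_k|^2$ satisfies $F(t_j)=\delta_{j0}$ and $\sum_jF(\cdot-t_j)=1$. Hence $p=\sum_{j\in\Sigma}F(\cdot-t_j)$ belongs to $\Pol_{2N}$, takes values in $[0,1]$, and equals $1_\Sigma$ on the grid. Set
\[
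q=p\,e_{-4N}+(1-p)\,e_{4N}.
\]
Then $|q|\le1$, and the two parts of $qv$ have disjoint spectra.

Write $pv=h+h_1$, where $h$ contains the frequencies in $E+4N$ and $h_1$ contains the others. At grid points outside $\Sigma$ we have $h=-h_1$, so Lemma \ref{RIP} gives $|h|_*\le2|h_1|_*$. Therefore
\[
|1_\Sigma v|_*^2=|pv|_*^2\le9|h_1|_*^2\le27\|h_1\|^2 .
\]
In the same way, $|1_{\Sigma^c}v|_*^2\le27\|h_2\|^2$, where $h_2$ is the part of $(1-p)v$ with frequencies outside $E-4N$. Adding the two inequalities proves the lemma.
\end{proof}

\begin{lemma}\label{finite}
For large $N$ there are $L\le C\log^9N$ polynomials $p_1,\dots,p_L\in\Pol_{20N}$ with $|p_\ell|\le1$ such that the map $Av=L^{-1/2}(c_k(p_\ell v))_{\ell,k}$ on $\Pol_N$ satisfies $\|A\|\le1$ and
\[
\|\diag(AXA^*)\|_{\ell^1}\ge c(\log N)^{-4}\|X\|_1,\qquad X\in\mathcal K_N .
\]
\end{lemma}

\begin{proof}
Put $c_0=(27\cdot56)^{-1}$ and $\lambda=c_0^2r/(2(28N+1))\asymp(\log N)^{-4}$. Choose integers $a_1,\dots,a_d$ independently and uniformly in $[-14N,14N]$, and let
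\[
\Theta=\frac1d\sum_{i=1}^de_{a_i}-\frac1{28N+1}\sum_{|a|\le14N}e_a .
\]
Hoeffding's inequality gives $\mathbb P(|\Theta(t)|>\lambda/2)\le4\ee^{-d\lambda^2/32}$ for each $t$, and $|\Theta'|\le CN$. A union bound over a net of $O(N/\lambda)$ points shows that $\sup|\Theta|\le\lambda$ for some choice with $d\le C\lambda^{-2}\log N$. Fix this choice. By Parseval's identity, every sequence $(F_k)$ supported in $[-7N,7N]$ satisfies
\begin{equation}\label{mix}
\Big|\frac1d\sum_{i,k}F_k\overline{F_{k-a_i}}-\frac1{28N+1}\sum_{k,l}F_k\overline{F_l}\Big|\le\lambda\sum_k|F_k|^2 .
\end{equation}

Take the $L=3d$ polynomials $\frac12q(1+\zeta e_{a_i})$, where $1\le i\le d$, $\zeta^3=1$, and $q$ is given by Lemma \ref{spread}. They are bounded by $1$, so $\|A\|\le1$. Let $Zv=(c_k(qv))_k$ and $Q=ZXZ^*$. The diagonal entry of $AXA^*$ with index $(i,\zeta,k)$ is
\[
\frac1{12d}\big(Q_{kk}+Q_{ll}+\bar\zeta Q_{kl}+\zeta Q_{lk}\big),\qquad l=k-a_i .
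\]
Summing over $\zeta$, first with weight $1$ and then with weight $\zeta$, we obtain
\begin{equation}\label{polar}
\|\diag(AXA^*)\|_{\ell^1}\ge\max\Big\{\frac12\tr Q,\ \frac1{4d}\sum_{i,k}|Q_{k,k-a_i}|\Big\}.
\end{equation}

Normalize $\|X\|_1=1$ and write $X=\sum_j\varepsilon_jv_jv_j^*$, with $\varepsilon_j=\pm1$, orthogonal vectors $v_j$, and $\sum_j\|v_j\|^2=1$. Let $\eta$ be the modulus of the negative eigenvalue, with $\eta=0$ if there is none. Suppose first that $\eta\le\frac1{56}$. Since $\frac1{27}\le Z^*Z\le1$, we have $\tr Q\ge\frac{1-\eta}{27}-\eta\ge\frac1{54}$, and \eqref{polar} gives the result.

Suppose now that $\eta>\frac1{56}$, so that $\|X\|_2\ge\frac1{56}$. The numbers $g_k=\sum_j|(Zv_j)_k|^2$ have sum at most $1$. Hence $E=\{k:g_k>1/r\}$ has at most $r$ elements. Let $Z'$ be $Z$ with the rows in $E$ replaced by zero, and let $Q'=Z'XZ'^*$. Lemma \ref{spread} gives $Z'^*Z'\ge\frac1{27}$. Using also the Cauchy--Schwarz inequality, we get
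\[
\|Q'\|_2\ge c_0,\qquad|Q'_{kl}|\le\min\{r^{-1},|Q_{kl}|\}.
\]
With $F_k^{jj'}=(Z'v_j)_k\overline{(Z'v_{j'})_k}$, we have
\[
|Q'_{kl}|^2=\sum_{j,j'}\varepsilon_j\varepsilon_{j'}F_k^{jj'}\overline{F_l^{jj'}},\qquad
\sum_{j,j',k}|F_k^{jj'}|^2=\sum_{k\notin E}g_k^2\le\frac1r .
\]
Applying \eqref{mix} to each sequence $F^{jj'}$ yields
\[
\frac1{rd}\sum_{i,k}|Q_{k,k-a_i}|\ge\frac1d\sum_{i,k}|Q'_{k,k-a_i}|^2\ge\frac{c_0^2}{28N+1}-\frac\lambda r=\frac\lambda r .
\]
By \eqref{polar}, $\|\diag(AXA^*)\|_{\ell^1}\ge\lambda/4$.
\end{proof}

\subsection{One binary mask for all scales}

Put $\Lambda_\nu=20^\nu$. The next lemma interleaves prescribed Fourier blocks with the quadratic iteration of \cite{NO}.

\begin{lemma}\label{binary}
For $\nu\ge1$, let $\psi_\nu$ be a real trigonometric polynomial with spectrum in $\{2\Lambda_\nu\le|k|\le3\Lambda_\nu\}$, and assume $\sum_\nu\sup|\psi_\nu|\le1$. Then there is a measurable $\sigma:\T\to\{-1,1\}$ such that
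\[
c_k(\sigma)=c_k(\psi_\nu),\qquad\Lambda_\nu\le|k|\le4\Lambda_\nu,\quad\nu\ge1 .
\]
\end{lemma}

\begin{proof}
Let $b_\nu=1-\sum_{i>\nu}\sup|\psi_i|$, so that $0\le b_\nu\uparrow1$. Starting from $\sigma_0=0$, define
\[
\tau_\nu=\sigma_{\nu-1}+\psi_\nu,\qquad
\sigma_\nu=\tau_\nu+\tfrac12(b_\nu^2-\tau_\nu^2)\,\Re e_{11\Lambda_\nu}.
\]
If $|\sigma_{\nu-1}|\le b_{\nu-1}$, then $|\tau_\nu|\le b_\nu$. It follows that $0\le\frac12(b_\nu^2-\tau_\nu^2)\le b_\nu-|\tau_\nu|$, and so $|\sigma_\nu|\le b_\nu$. By induction, $\tau_\nu\in\Pol_{3\Lambda_\nu}$, and $\sigma_\nu-\tau_\nu$ has spectrum in $\{5\Lambda_\nu\le|k|\le17\Lambda_\nu\}$.

The functions $\psi_\nu$ and $\sigma_\nu-\tau_\nu$, $\nu\ge1$, thus have pairwise disjoint spectra, and their partial sums are bounded. Hence $\sigma_\nu$ and $\tau_\nu$ converge in $L^2$ to a real function $\sigma$ with the stated coefficients. Finally,
\[
\|b_\nu^2-\tau_\nu^2\|^2=8\|\sigma_\nu-\tau_\nu\|^2\to0,
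\]
so $\sigma^2=1$ almost everywhere.
\end{proof}

We will use only the indices in
\[
\Gamma_\nu:=J\Z\cap[2\Lambda_\nu,3\Lambda_\nu].
\]
They correspond to frequencies with spacing $\pi$, as \eqref{Rlow} requires in the resonant case.

\begin{theorem}\label{mask}
There is a measurable $m:\T\to\{0,1\}$ with the following property. For every large $\nu$ there are an integer $N_\nu\asymp\Lambda_\nu\nu^{-9}$ and a number $\beta_\nu\ge c\nu^{-7}$ such that the map $A_\nu v=(c_k(mv))_{k\in\Gamma_\nu}$ on $\Pol_{N_\nu}$ satisfies
\begin{equation}\label{key}
\|A_\nu\|\le\beta_\nu,\qquad
\|\diag(A_\nu XA_\nu^*)\|_{\ell^1}\ge c\beta_\nu^2\nu^{-4}\|X\|_1\quad\text{for all }X\in\mathcal K_{N_\nu}.
\end{equation}
\end{theorem}

\begin{proof}
For large $\nu\ge2$, put $N=N_\nu=\lfloor c_1\Lambda_\nu\nu^{-9}\rfloor$ and take $p_1,\dots,p_L$ from Lemma \ref{finite}. If $c_1$ is small, then $JL(42N+J+1)\le\Lambda_\nu$. We can therefore choose integers $k_{\ell j}\equiv j\pmod J$, for $1\le\ell\le L$ and $0\le j<J$, such that the intervals $k_{\ell j}+[-21N,21N]$ are disjoint and lie in $[2\Lambda_\nu,3\Lambda_\nu]$. Define
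\[
\psi_\nu=\frac1{\nu^2JL}\sum_{\ell,j}\Re\big(p_\ell\,e_{k_{\ell j}}\big),
\]
and set $\psi_\nu=0$ for the remaining $\nu$. Since $\sum_{\nu\ge2}\nu^{-2}<1$, Lemma \ref{binary} applies. Let $m=(1+\sigma)/2$.

For $v\in\Pol_N$ and $k\in\Gamma_\nu$, the number $c_k(mv)$ involves only coefficients of $m$ with index in $[\Lambda_\nu,4\Lambda_\nu]$. Hence
\[
c_k(mv)=\frac12c_k(\psi_\nu v)=\frac1{4\nu^2JL}\sum_{\ell,j}c_{k-k_{\ell j}}(p_\ell v).
\]
For each $k$, at most one pair $(\ell,j)$ contributes. Each coefficient $c_{k'}(p_\ell v)$ with $|k'|\le21N$ occurs for exactly one $k\in\Gamma_\nu$, because exactly one of the numbers $k'+k_{\ell j}$, $0\le j<J$, is divisible by $J$. Up to zero rows and the order of the rows, we conclude that $A_\nu=\beta_\nu A$ with $\beta_\nu=(4\nu^2J\sqrt L)^{-1}$. As $\log N\asymp\nu$, Lemma \ref{finite} gives $\beta_\nu\ge c\nu^{-7}$ and \eqref{key}.
\end{proof}

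\section{The inverse problem}\label{sec:inverse}

From now on, $m$ without a subscript denotes the mask of Theorem \ref{mask}.

\subsection{PhaseLift algorithm}

We use PhaseLift with the $\ell^1$ data fit of \cite{CL}. For large $\nu$ and a real vector $y=(y_k)_{k\in\Gamma_\nu}$, let $X_y$ be any solution of
\begin{equation}\label{sdp}
\text{minimize}\quad\sum_{k\in\Gamma_\nu}\big|(A_\nu XA_\nu^*)_{kk}-y_k^2\big|\quad\text{over }X\succeq0\text{ on }\Pol_{N_\nu}.
\end{equation}
A solution exists because \eqref{key} makes the objective coercive. Let $v_y$ be a leading unit eigenvector of $X_y$, multiplied by $\|X_y\|^{1/2}$.

\begin{lemma}\label{lift}
For every $w\in L^2(\T)$,
\[
\dist(v_y,w)\le C\nu^{11}\Big[\Big(\sum_{k\in\Gamma_\nu}\big(y_k-|c_k(mw)|\big)^2\Big)^{1/2}+\|w-\Pi_{N_\nu}w\|\Big].
\]
\end{lemma}

\begin{proof}
Write the expression in square brackets as $\beta_\nu\eta$, and let $v=\Pi_{N_\nu}w$. Since $|m|\le1$, we have $\|y-|A_\nu v|\|_{\ell^2}\le\beta_\nu\eta$. By the Cauchy--Schwarz inequality, the objective in \eqref{sdp} is at most $\beta_\nu^2\eta(2\|v\|+\eta)$ at $vv^*$, and hence also at $X_y$. The operator $X_y-vv^*$ is nonnegative on $v^\perp$, so it belongs to $\mathcal K_{N_\nu}$. Moreover, $v_yv_y^*$ is a best Hilbert--Schmidt approximation of $X_y$ of rank at most one. Thus \eqref{key} gives
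\[
\|v_yv_y^*-vv^*\|_2\le2\|X_y-vv^*\|_1\le C\nu^4\eta(2\|v\|+\eta).
\]
Choose the phase of $v_y$ so that $\langle v,v_y\rangle\ge0$, and put $d=\|v-v_y\|$. Then
\[
\|v_yv_y^*-vv^*\|_2^2=\|v\|^4+\|v_y\|^4-2\langle v,v_y\rangle^2
\ge\tfrac12d^2\|v+v_y\|^2\ge\tfrac12d^2\max\{\|v\|,d\}^2 .
\]
Either $d\le\eta$, or $2\|v\|+\eta\le3\max\{\|v\|,d\}$. In both cases $d\le C\nu^4\eta$. It remains to add $\|w-v\|$ and to use $\beta_\nu\ge c\nu^{-7}$.
\end{proof}

Let $Y$ be a real function that approximates $\Dat_mf$, and let $\xi\in[0,\pi]$ be an offset. The reconstruction $f_\xi$ on $[0,2J)$ is defined by
\begin{equation}\label{recon}
\omega_k=\xi+\frac{\pi k}J,\qquad y_k=\frac{Y(\omega_k)}{2J\,R(\omega_k)^{1/2}}\quad(k\in\Gamma_\nu),\qquad f_\xi(t)=\ee^{\ii\xi t}v_y(t).
\end{equation}
It uses finitely many frequencies in $[W,2W]$, where $W:=2\pi\Lambda_\nu/J$ plays the role of the spectral cut-off.

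For $f\in\mathcal A_s$, apply Lemma \ref{lift} to $w=\ee^{-\ii\xi t}f$. We have $2Jc_k(mw)=\widehat{mf}(\omega_k)$ and $2Jc_k(w)=\hat f(\omega_k)$. Lemma \ref{PP} therefore gives $\|w-\Pi_Nw\|\le CN^{-s}$, uniformly in $\xi$. We obtain
\begin{equation}\label{error}
\dist(f_\xi,f)\le C\nu^{11}\big(\eta(\xi)+N_\nu^{-s}\big),\qquad
\eta(\xi)^2:=\sum_{k\in\Gamma_\nu}\frac{|Y(\omega_k)-\Dat_mf(\omega_k)|^2}{R(\omega_k)} .
\end{equation}

\subsection{Uniqueness and stability}

\begin{theorem}\label{upper}
Let $m$ be the mask of Theorem \ref{mask}, which depends only on $T$. Let $s>0$ and $0<\epsilon\le\frac12$, and choose a large $\nu$ with $\Lambda_\nu^{s+\mu}\asymp\epsilon^{-1}|\log\epsilon|^{9s}$.
\begin{enumerate}
\item[(i)] Suppose that $f\in\mathcal A_s$, $\|Y-\Dat_mf\|_{L^2(\R)}\le\epsilon$, and $K\ge1$. Then
\[
\dist(f_\xi,f)\le CK\epsilon^\theta|\log\epsilon|^{29}
\]
for all $\xi\in I_W$ outside a set of measure at most $K^{-2}|I_W|$.
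\item[(ii)] For the single mask $m$, we have $\mathcal E(\epsilon)\le C\epsilon^\theta|\log\epsilon|^{29}$.
\item[(iii)] If $f,g\in\Hs^s(\R)$ are real and supported in $[0,T]$, and $\Dat_mf=\Dat_mg$, then $f=\pm g$.
\end{enumerate}
\end{theorem}

\begin{proof}
The intervals $I_W+\pi k/J$, $k\in\Gamma_\nu$, are disjoint subsets of $[W,2W]\cap(I_W+\pi\Z)$. By \eqref{Rlow},
\[
\frac1{|I_W|}\int_{I_W}\eta(\xi)^2\dd\xi\le C\Lambda_\nu^{2\mu}\epsilon^2 .
\]
Markov's inequality and \eqref{error} show that, outside a set of measure at most $K^{-2}|I_W|$,
\[
\dist(f_\xi,f)\le C\nu^{11}\big(K\Lambda_\nu^\mu\epsilon+\nu^{9s}\Lambda_\nu^{-s}\big)\le CK\epsilon^\theta|\log\epsilon|^{11+9\mu\theta}.
\]
Here we used $\nu\asymp|\log\epsilon|$. Since $\mu\theta<2$, this proves (i).

For (ii), let $f,g\in\mathcal A_s$ satisfy $\|\Dat_mf-\Dat_mg\|_{L^2}\le\epsilon$, and take $Y=\Dat_mg$ and $K=2$. The bound in (i) holds for both $f$ and $g$ at some common $\xi$, and the triangle inequality gives (ii). For (iii), multiply $f$ and $g$ by a common small constant and let $\epsilon\to0$.
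\end{proof}

\subsection{Instability}

We now show that neither the exponent nor the presence of a logarithm can be avoided by using other masks or more of them.

\begin{theorem}\label{lower}
Let $s>0$, and let $m_1,\dots,m_M\in L^\infty(0,T)$ be arbitrary complex masks. Then the quantity \eqref{modulus} satisfies
\[
\lim_{\epsilon\to0}\frac{\mathcal E(\epsilon)}{\epsilon^\theta}=\infty,\qquad
\limsup_{\epsilon\to0}\frac{\mathcal E(\epsilon)}{\epsilon^\theta|\log\epsilon|^{\theta/2}}=\infty .
\]
\end{theorem}

\begin{proof}
In this proof, constants may also depend on the masks, which we extend by zero.

\emph{Step 1: oscillation of the masks.} Fix a nonnegative $\chi\in C_0^\infty(\R)$ equal to $1$ on $[0,2]$. For $\tau\in\R$ and $\delta>0$, define
\[
\gamma_\ell^{\tau,\delta}=\frac1{\hat\chi(0)}\int m_\ell(\tau+\delta t)\chi(t)\dd t,\qquad
w_\ell^{\tau,\delta}(t)=\chi(t)\big(m_\ell(\tau+\delta t)-\gamma_\ell^{\tau,\delta}\big),
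\]
and let
\[
\eta(\delta)^2=\sum_{\ell=1}^M\int_\R\|w_\ell^{\tau,\delta}\|_{\Hs^{-\mu}}^2\dd\tau .
\]
Plancherel's theorem in $\tau$ gives $\eta(\delta)^2=\frac1{2\pi}\sum_\ell\int|\hat m_\ell(\xi)|^2\Psi(\delta\xi)\dd\xi$, where
\[
\Psi(\xi)=\int_\R\langle\zeta\rangle^{-2\mu}\Big|\hat\chi(\zeta-\xi)-\frac{\hat\chi(\zeta)\hat\chi(-\xi)}{\hat\chi(0)}\Big|^2\dd\zeta
\le C\min\{\xi^2,|\xi|^{-2\mu}\}.
\]
The bound holds because the difference vanishes at $\xi=0$ and $\hat\chi$ is a Schwartz function. Dominated convergence and Tonelli's theorem now yield
\begin{equation}\label{dini}
\lim_{\delta\to0}\eta(\delta)=0,\qquad\int_0^1\eta(\delta)^2\,\frac{\mathrm d\delta}\delta<\infty .
\end{equation}

\emph{Step 2: two sources.} Let $0<\delta<\min\{1,T/4\}$. Choose $\tau\in[0,T/2]$ such that $\sum_\ell\|w_\ell^{\tau,\delta}\|_{\Hs^{-\mu}}^2\le2\eta(\delta)^2/T$, and drop the superscripts. Fix, independently of $\delta$, a space of real functions in $C_0^\infty(0,1)$ of dimension $8M+1$. It contains a function $\varphi$ with $\|\varphi\|_{L^2}=1$ for which each of the $2M$ functions
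\begin{equation}\label{psi}
\psi=w_\ell\,\varphi,\qquad\psi=w_\ell\,\varphi(\cdot-1)
\end{equation}
satisfies $\hat\psi(0)=\hat\psi'(0)=0$. Indeed, these are $8M$ real linear conditions on $\varphi$. All Sobolev norms of $\varphi$ are bounded independently of $\delta$, since the space is finite dimensional. Put
\[
f(t)=c_2\,\delta^{s-1/2}\varphi\Big(\frac{t-\tau}\delta\Big),\qquad g(t)=f(t-\delta).
\]
For a small fixed $c_2$, both functions lie in $\mathcal A_s$. Their supports are disjoint, so $\|f\pm g\|_{L^2}=\sqrt2c_2\delta^s$.

\emph{Step 3: their data.} Since $|\hat f|=|\hat g|$, we have
\[
\big||\widehat{m_\ell f}|-|\widehat{m_\ell g}|\big|\le\big|\widehat{m_\ell f}-\gamma_\ell\hat f\big|+\big|\widehat{m_\ell g}-\gamma_\ell\hat g\big| .
\]
Each of the functions $(m_\ell-\gamma_\ell)f$ and $(m_\ell-\gamma_\ell)g$ has the form $h(t)=c_2\delta^{s-1/2}\psi((t-\tau)/\delta)$, with $\psi$ as in \eqref{psi}. By \eqref{Rup} and a change of variables,
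\[
\int R|\hat h|^2\dd\omega\le C\delta^{2s+2\mu}\int|\zeta|^{-2\mu}|\hat\psi(\zeta)|^2\dd\zeta .
\]
For $|\zeta|\le1$, duality gives $|\hat\psi''(\zeta)|=|\int\psi\,\chi\,t^2\ee^{-\ii\zeta t}\dd t|\le C\|\psi\|_{\Hs^{-\mu}}$. Hence $|\hat\psi(\zeta)|\le C\zeta^2\|\psi\|_{\Hs^{-\mu}}$ there. As $\mu<2$, the last integral in the display is at most $C\|\psi\|_{\Hs^{-\mu}}^2$. Multiplication by $\varphi$ or $\varphi(\cdot-1)$ is bounded on $\Hs^{-\mu}$, so $\|\psi\|_{\Hs^{-\mu}}\le C\|w_\ell\|_{\Hs^{-\mu}}$. Summing over $\ell$, we find a constant $C_1$ such that
\begin{equation}\label{pair}
\mathcal E\big(C_1\delta^{s+\mu}\eta(\delta)\big)\ge c_2\delta^s .
\end{equation}

\emph{Step 4: choice of the scale.} Fix $K\ge1$. For small $\epsilon$, take $\delta=(K\epsilon)^{1/(s+\mu)}$. The first part of \eqref{dini} gives $C_1K\eta(\delta)\le1$. Since $\mathcal E$ is nondecreasing, \eqref{pair} implies $\mathcal E(\epsilon)\ge c_2(K\epsilon)^\theta$.

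By the second part of \eqref{dini}, there are arbitrarily small $\delta$ with $C_1K\eta(\delta)\le|\log\delta|^{-1/2}$. For these, put $\epsilon=K^{-1}\delta^{s+\mu}|\log\delta|^{-1/2}$. Then $|\log\epsilon|/|\log\delta|\to s+\mu$, and \eqref{pair} gives
\[
\mathcal E(\epsilon)\ge cK^\theta\epsilon^\theta|\log\epsilon|^{\theta/2}
\]
along a sequence $\epsilon\to0$, with $c$ independent of $K$. Since $K$ is arbitrary, both assertions follow.
\end{proof}

The next observation shows that Theorem \ref{upper}(iii) needs both the assumption $s>0$ and an irregular mask.

\begin{proposition}\label{obstruct}
\begin{enumerate}
\item[(i)] For any finite family of masks with values in $\{0,1\}$, there are real $f,g\in L^\infty(0,T)$ that have the same data and satisfy $f\ne\pm g$.
\item[(ii)] If all masks are constant on a common subinterval of $[0,T]$ of length $h\le1$, then $\mathcal E(0)\ge ch^s$. The constant does not depend on the masks or on their number.
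\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that all masks are constant on a set $E$, and that $f$ and $g=f(\cdot-\delta)$ vanish outside $E$. Then $f$ and $g$ have the same data. In (i), some such set $E$ has positive measure. Take for $f$ the indicator of $E\cap(E-\delta)$, which has positive measure for small $\delta>0$. In (ii), take the two bumps of Step 2 above inside the interval, with $\delta=h/2$ and a fixed $\varphi$.
\end{proof}

It is instructive to compare these bounds with the linear problem in which there is no mask and $R^{1/2}\hat f$ is known together with its phase. Outside the resonant case, $R\asymp\langle\omega\rangle^{-2\mu}$. The inequality $\|f\|_{L^2}\le\|f\|_{\Hs^{-\mu}}^\theta\|f\|_{\Hs^s}^{1-\theta}$ then gives the accuracy $O(\epsilon^\theta)$ for the linear problem. By Theorems \ref{upper} and \ref{lower}, losing the phase costs an unbounded factor, but at most a power of $|\log\epsilon|$.

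In the resonant case with $T>2$, the comparison is reversed. Take a nonzero real $\varphi\in C_0^\infty(0,T-2)$ and put
\[
h(t)=c\lambda^{-s}\varphi(t)\cos\lambda t,\qquad f=h+h(\cdot-2).
\]
For large $\lambda\in\pi\Z$, we have $f\in\mathcal A_s$ and $\|f\|_{L^2}\asymp\lambda^{-s}$. Also $|\hat f|^2=4|\hat h|^2\cos^2\omega$, while Lemma \ref{Rlemma} gives $R\cos^2\omega\le C\langle\omega\rangle^{-1-2H}$. Hence $\|R^{1/2}\hat f\|_{L^2}\le C\lambda^{-s-H-1/2}$. The H\"older exponent of the linear problem is thus at most $s/(s+H+\frac12)$, which is less than $\theta$. In this case, phaseless data from one mask are more stable than unmasked data with phases.

\section{Finite samples and discrete masks}\label{sec:discrete}

The computations in \cite{FYLW} use an empirical variance and masks on a time grid. We address these two features in turn.

\subsection{Finitely many sample paths}

The sampling error in the standard deviation is proportional to the standard deviation itself. It is therefore not amplified by the decay of $R$.

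\begin{corollary}
Let $s>0$ and $f\in\mathcal A_s$. Let $u_1,\dots,u_P$, $P\ge2$, be independent solutions of \eqref{model} with the mask $m$, observed without measurement noise. In \eqref{recon}, take $\xi=0$, a large $\nu$ with $N_\nu\asymp P^{1/(2s)}$, and
\[
Y(\omega)=\Big(\frac1P\sum_{j=1}^P|\hat u_j(0,\omega)|^2\Big)^{1/2}.
\]
Then, for $K\ge1$, we have $\dist(f_0,f)\le CKP^{-1/2}\log^{11}P$ with probability at least $1-K^{-2}$.
\end{corollary}

\begin{proof}
Fix $\omega$ and write $S=\Dat_mf(\omega)$. The variable $\hat u_j(0,\omega)$ is a centered Gaussian vector in $\R^2$, so its squared modulus has variance at most $2S^4$. If $S>0$, then
\[
\mathbb E(Y-S)^2\le S^{-2}\,\mathbb E(Y^2-S^2)^2\le2S^2/P .
\]
If $S=0$, then $Y=0$ almost surely. By Bessel's inequality, the quantity in \eqref{error} satisfies $\mathbb E\,\eta(0)^2\le2P^{-1}\sum_k|\widehat{mf}(\omega_k)|^2\le C/P$. The result follows from \eqref{error} and Markov's inequality.
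\end{proof}

\subsection{Masks on a time grid}

\begin{corollary}\label{grid}
Let $s$, $\epsilon$, and $\nu$ be as in Theorem \ref{upper}. Divide $[0,2J)$ into at least $C\epsilon^{-1/(s+\mu)}|\log\epsilon|^{20}$ equal cells, with $C$ sufficiently large. Then parts (i) and (ii) of that theorem hold, at this value of $\epsilon$, for a mask $\tilde m$ with values in $\{0,1\}$ that is constant on each cell.
\end{corollary}

\begin{proof}
Let $h$ be the length of a cell. Define $\tilde m$ by requiring $\int_0^{jh}\tilde m\dd t=h\lfloor h^{-1}\int_0^{jh}m\dd t\rfloor$ at every node $jh$. Then $\tilde m$ takes values in $\{0,1\}$, and $U(t)=\int_0^t(m-\tilde m)$ satisfies $|U|\le2h$. For $v\in\Pol_{N_\nu}$, integration by parts gives
\[
c_k\big((m-\tilde m)v\big)=\frac{U(2J)v(0)}{2J}-c_k(Uv')+\frac{\ii\pi k}Jc_k(Uv).
\]
Let $\tilde A_\nu$ be the map $A_\nu$ with $\tilde m$ in place of $m$. Since $|v(0)|\le(2N_\nu+1)^{1/2}\|v\|$ and $|\Gamma_\nu|\le\Lambda_\nu+1$, we get $\|A_\nu-\tilde A_\nu\|\le Ch\Lambda_\nu$.

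We have $\nu^{11}\Lambda_\nu\le C\epsilon^{-1/(s+\mu)}|\log\epsilon|^{20}$. The assumption on the number of cells therefore makes $\|A_\nu-\tilde A_\nu\|$ as small a multiple of $\beta_\nu\nu^{-4}$ as we wish. Moreover,
\[
\|\diag(A_\nu XA_\nu^*-\tilde A_\nu X\tilde A_\nu^*)\|_{\ell^1}\le\|A_\nu-\tilde A_\nu\|\big(\|A_\nu\|+\|\tilde A_\nu\|\big)\|X\|_1 .
\]
Thus $\tilde A_\nu$ satisfies \eqref{key} with $2\beta_\nu$ and a smaller $c$. The proofs of Lemma \ref{lift} and Theorem \ref{upper}(i),(ii) use only this property and the bound $|\tilde m|\le1$.
\end{proof}

By Proposition \ref{obstruct}(ii), this number of cells is optimal up to a power of $|\log\epsilon|$, however many masks are used. Corollary \ref{grid} does not conflict with the experiments in \cite{FYLW}, where many masks were needed. There the source and the masks share one grid and the cut-off is fixed. Here the switching rate and the cut-off exceed the resolved bandwidth $N_\nu$ by powers of $\log N_\nu$.

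\section{Conclusion}\label{sec:conclusion}

For real sources in a Sobolev ball of order $s>0$ with support in $[0,T]$, the supremum of the H\"older exponents that finitely many bounded masks can give is $2s/(2s+\alpha_{\max}+H\alpha_n)$. One on--off mask attains this exponent up to a power of a logarithm, for all $s$, $H$, and orders at once. No finite family removes the logarithmic loss.

The exact power of the logarithm, which lies between $\theta/2$ and $29$, is not determined here. The construction is probabilistic and its constants are large, so we make no claim about its performance on small grids. It also remains open whether an explicit mask has the same properties, and what accuracy is possible when the trace is observed only for a finite time.

\end{document}
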